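\documentclass[10pt,a4paper]{amsart}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\A}{\mathfrak{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ip}[2]{\left( {#1} \mid {#2} \right)}
\newcommand{\norm}[1]{\Vert{#1}\Vert}
\newcommand{\abs}[1]{\lvert{#1}\rvert}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\lcm}{\operatorname{lcm}}
\newcommand{\dd}{\,\mathrm{d}}
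\newcommand{\ds}{\mathsf{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}

\title[Port-Hamiltonian Networks of Mixed Order]{Optimal Generic Decay Rates for Networks of Port-Hamiltonian Systems of Mixed Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider finite networks of lossless linear port-Hamiltonian systems of arbitrary orders $N_j$ on intervals. The vertex couplings are passive, static or with finite-dimensional dynamics, and may dissipate energy only at prescribed vertices. We ask for the best decay rate over all such networks. The answer is an explicit shortest-path exponent $\alpha$, built from the $2$-adic valuations and least common multiples of the orders. For every network with bounded coercive densities, after one of the densities has been multiplied by almost any constant, the resolvent at $\ii\beta$ is at least of size $\abs{\beta}^{\alpha}$ along an unbounded sequence. Conversely, for every graph and all orders there is a network with resolvent growth $O(\abs{\beta}^{\max\{\alpha,0\}})$ for all such constants. On a chain damped at one end, its subsystems can be any strings, beams and higher order beams with Lipschitz coefficients. We also show, with no exceptional parameters, that a first order subsystem separated from all dampers by subsystems of even order cannot be stabilised exponentially.
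\end{abstract}

\maketitle

\section{Introduction}

In port-based modelling a physical system is assembled from components which store energy and exchange it through ports. On an interval, the linear components are the port-Hamiltonian systems
\[
 \frac{\partial x}{\partial t} = \sum_{k=0}^N P_k \frac{\partial^k (\H x)}{\partial \zeta^k}
\]
of Le~Gorrec, Zwart and Maschke \cite{LZM}. Strings and Timoshenko beams have order $N=1$, Euler-Bernoulli beams and Schr\"odinger equations have order $2$, and the Airy equation has order $3$. Boundary stabilisation of a single system was studied in \cite{VZLM} and \cite{AJ}. Augner \cite{Aug} then allowed subsystems of different orders in one network. He showed that dissipativity still implies well-posedness, and gave conditions under which damping is handed on from one subsystem to the next. In one of his examples a damped string exponentially stabilises a beam. If instead the beam lies between the damper and the string, exponential stability can fail for the usual transmission conditions \cite{AS}.

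From the port-based point of view, transmission conditions are a matter of design. One may couple to other derivatives, or insert levers, gyrators, masses and springs. This suggests the following question. \emph{Given only the graph, the orders of the subsystems and the vertices at which dissipation is permitted, what is the best decay that any network can have?} In particular, which orders can pass on damping to which?

The answer is arithmetic. Let $\nu(N)$ be the exponent of $2$ in $N$, and put
\begin{equation}\label{eq:delta}
 \delta(N,M) = \begin{cases} 0, & \nu(N) = \nu(M), \\ 1/\lcm(N,M), & \nu(N) \neq \nu(M). \end{cases}
\end{equation}
Count each damper as a subsystem of order one, charge $\delta(N,M)$ for a step between adjacent subsystems of orders $N$ and $M$, and let $\ell_j$ be the cheapest cost of reaching subsystem $j$ from a damper. The decisive number is
\begin{equation}\label{eq:alpha}
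 \alpha = \max_j \Big( \ell_j + \frac{1}{N_j} \Big) - 1 .
\end{equation}
We assume throughout that the subsystems have no interior damping and that the couplings are linear, passive and finite-dimensional. If $\alpha \le 0$, there is a network which is exponentially stable and remains so when its densities are multiplied by arbitrary positive constants. If $\alpha > 0$, there is one whose classical solutions decay like $t^{-1/\alpha}$ in the same robust sense, and no network has a better power rate outside a null set of these constants (Theorem \ref{thm:main}). The null set cannot be omitted (Example \ref{ex:mirror}). On a general graph we choose the dimensions of the subsystems in order to attain the bound. On a chain damped at one end, a single beam of order $N_j$ per edge suffices.

The formula has a simple heuristic meaning. For a wave of frequency $\beta$ and unit energy flux in a system of order $N$, the $k$-th derivative of $\H x$ has size $\beta^{(2k+1-N)/2N}$. Two systems can be matched at all high frequencies only if they share one of these exponents, which happens exactly when $\nu(N)=\nu(M)$. Otherwise a joint between them transmits a fraction of the energy of order at most $\beta^{-\delta(N,M)}$. In subsystem $j$ the wave meets the joint about $\beta^{1-1/N_j}$ times per unit of time.

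The paper is organised as follows. Section \ref{sec:prelim} fixes the setting, and Section \ref{sec:previous} contains examples and a discussion of earlier work. In Section \ref{sec:networks} we state the main theorem and analyse interconnections at high frequencies. The lower bounds are proved in Section \ref{sec:lower} and the matching upper bounds in Section \ref{sec:serial}. Applications and open problems follow in Sections \ref{sec:appl} and \ref{sec:concl}. Two lemmas on beams of arbitrary order are proved in an appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and semigroup theory}
All spaces are complex, and inner products are linear in the first argument. We write $\lesssim$ for inequalities up to a constant independent of the frequency and of the functions involved, and $\abs{B}$ for the Lebesgue measure of $B \subseteq \R$. The norm of a resolvent is $\infty$ at points of the spectrum.

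\begin{theorem}[Gearhart-Pr\"uss-Huang, Batty-Duyckaerts, Borichev-Tomilov]\label{thm:BT}
Let $A$ generate a contraction semigroup $(T(t))_{t \ge 0}$ on a Hilbert space. The condition
\[
 \ii\R \subseteq \rho(A) \quad\text{and}\quad \norm{(\ii\beta - A)^{-1}} = O(\abs{\beta}^{\alpha}), \quad \abs{\beta} \to \infty,
\]
is equivalent to uniform exponential stability if $\alpha = 0$, and to $\norm{T(t)(1-A)^{-1}} = O(t^{-1/\alpha})$ if $\alpha > 0$.
\end{theorem}

\begin{proof}
See \cite[Theorem V.1.11]{EN}, \cite{BD} and \cite{BT}.
\end{proof}

\subsection{Basic definitions}

\begin{definition}[Subsystem]
A \emph{subsystem} of order $N \in \N$ and dimension $d \in \N$ is an operator
\[
 \A x = \sum_{k=0}^N P_k (\H x)^{(k)}, \qquad D(\A) = \{ x \in L_2(0,1;\C^d) : \H x \in H^N(0,1;\C^d) \}.
\]
Here $\H \in L_\infty(0,1;\C^{d\times d})$ is Hermitian and coercive, $P_1,\dots,P_N$ are constant, $P_N$ is invertible, $P_0 \in L_\infty(0,1;\C^{d \times d})$, and $P_k^* = (-1)^{k+1}P_k$ for all $k \ge 0$. The state space carries the energy inner product $\ip{x}{\H \tilde x}_{L_2}$. We always write $y = \H x$.
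\end{definition}

Let $\tau_\zeta y = (y^{(k)}(\zeta))_{k=0}^{N-1}$. Integration by parts gives
\[
 \ip{\A x}{\tilde x} + \ip{x}{\A \tilde x} = \ip{Q \tau_1 y}{\tau_1 \tilde y} - \ip{Q \tau_0 y}{\tau_0 \tilde y},
\]
where $Q$ is the Hermitian block matrix with $Q_{lk} = (-1)^l P_{k+l+1}$ for $k+l<N$ and $Q_{lk}=0$ otherwise. We normalise this form. Let $Q_0$ be the antidiagonal part $k+l=N-1$ of $Q$. Then $J = Q_0^{-1}(Q-Q_0)$ is strictly lower block triangular and $J^*Q_0 = Q_0J$. Define $(I+J)^{1/2}$ by the finite binomial series, and let $\Pi$ be block diagonal with blocks $\abs{P_N}^{1/2}$. With
\[
 \Psi = \Pi (I+J)^{1/2}, \qquad \Sigma_0 = \Pi^{-1} Q_0 \Pi^{-1}
\]
we have $Q = \Psi^*\Sigma_0\Psi$. The matrix $\Psi$ is lower block triangular and invertible, and $\Sigma_0$ is antidiagonal, Hermitian and unitary. The \emph{port variables} of the subsystem are the entries of $\gamma x = (\Psi\tau_1 y, \Psi\tau_0 y)$. At either end, those in the $k$-th block are given the \emph{weight}
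\[
 w_k^N = \frac{2k+1-N}{2N}, \qquad k = 0,\dots,N-1 .
\]
Note that $w^N_{N-1-k} = -w^N_k$.

A \emph{controller} is a finite-dimensional Euclidean state space. Its port variables are a state $z$, of weight $-\frac12$, and a second vector $\dot z$ in the same space, of weight $\frac12$. Its dynamics will be part of the interconnection. Subsystems and controllers are called \emph{components}.

Consider a finite family of components, with joint state $\hat x = (x,z)$. The \emph{port vectors} $\xi = (\gamma x, z, \dot z)$ form a Euclidean space $V$, and
\begin{equation}\label{eq:green}
 \ip{(\A x,\dot z)}{(\tilde x,\tilde z)} + \ip{(x,z)}{(\A \tilde x, \dot{\tilde z})} = [\xi,\tilde\xi] := (\Sigma \xi \mid \tilde \xi).
\end{equation}
Here $\Sigma$ is block diagonal, with blocks $\Sigma_0$ and $-\Sigma_0$ for the two ends of a subsystem and $\left[\begin{smallmatrix} 0 & I \\ I & 0\end{smallmatrix}\right]$ for a controller. The spaces $V^\pm = \ker(\Sigma \mp I)$ have equal dimension, and $[\xi,\xi] = \abs{\xi^+}^2 - \abs{\xi^-}^2$ in the corresponding decomposition. If $w_p$ is the weight of the coordinate $\xi_p$, then the rescaling
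\[
 R_\lambda = \diag(\lambda^{-w_p})_p, \qquad \lambda \ge 1,
\]
preserves $[\cdot,\cdot]$, because $\Sigma$ pairs opposite weights.

A subspace $L \subseteq V$ is \emph{passive} if $L = \{\xi : \xi^+ = S\xi^-\}$ for a contraction $S \colon V^- \to V^+$, and \emph{lossless} if $S$ is unitary. Equivalently, $\dim L = \frac12 \dim V$ and $[\xi,\xi] \le 0$, respectively $[\xi,\xi]=0$, on $L$. An \emph{interconnection} is a passive subspace $L$ containing no vector $(0,0,\dot z) \ne 0$. It defines the operator
\[
 \hat A (x,z) = (\A x, \dot z) \quad \text{whenever } x \in D(\A) \text{ and } (\gamma x, z, \dot z) \in L .
\]
For $s \in \C$ let $\mathcal{C}(s) = \{ (\gamma x, z, sz) : \A x = sx, \ z \text{ arbitrary} \}$. This space has dimension $\frac12\dim V$, and
\begin{equation}\label{eq:cauchy}
 [\xi,\xi] = 2 \Re s \, \norm{\hat x}^2, \qquad \xi \in \mathcal{C}(s).
\end{equation}
The next lemma is the generation theorem of \cite{Aug} in our notation.

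\begin{lemma}\label{lem:gen}
For every interconnection $L$ and $\Re s>0$ we have $V = \mathcal{C}(s) \oplus L$. The operator $\hat A$ has compact resolvent and generates a contraction semigroup $(\hat T(t))_{t \ge 0}$. If $L$ is lossless, $\hat A$ is skew-adjoint.
\end{lemma}

\begin{proof}
The decomposition follows from \eqref{eq:cauchy} and a dimension count. It allows us to correct any solution of the inhomogeneous equations $sx - \A x = f$, $sz - \dot z = g$ to one with port vector in $L$. So $s - \hat A$ is onto, and $\hat A$ is dissipative by \eqref{eq:green}. The Lumer-Phillips Theorem applies, and compactness follows from Rellich's theorem. For lossless $L$ the same argument applies to $-\hat A$.
\end{proof}

\begin{definition}[Network]
A \emph{layout} consists of a finite connected graph with edges $j \in \mathcal{J} = \{1,\dots,m\}$, orders $N_j \in \N$, and a non-empty set of \emph{damped} vertices. Loops and multiple edges are allowed.

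A \emph{network} with this layout has a subsystem $\A^j$ of order $N_j$ on each edge and a controller, possibly trivial, at each vertex. Its interconnection has the form $L = \bigoplus_v L_v$. Here $V_v$ is the space of port variables of the ends and the controller at the vertex $v$, and $L_v \subseteq V_v$ is the graph of a contraction $S_v \colon V_v^- \to V_v^+$. We require $S_v$ to be unitary unless $v$ is damped.
\end{definition}

When we replace a density $\H^j$ by $c\H^j$ with $c>0$, the subspace $L$ is kept fixed. Thus only the time scale of subsystem $j$ changes.

\begin{lemma}
For $\lambda \ge 1$, every subsystem of order $N$ satisfies
\begin{equation}\label{eq:point}
 \sup_\zeta \abs{y^{(k)}(\zeta)}^2 \lesssim \lambda^{(2k+1)/N} \big( \norm{x}^2 + \lambda^{-2}\norm{\A x}^2 \big), \qquad 0 \le k < N,
\end{equation}
and every family of components satisfies
\begin{equation}\label{eq:trace}
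 \abs{R_\lambda \xi}^2 \lesssim \lambda \norm{\hat x}^2 + \lambda^{-1} \norm{(\A x,\dot z)}^2 .
\end{equation}
\end{lemma}

\begin{proof}
For \eqref{eq:point}, use the Sobolev embedding on an interval of length $\lambda^{-1/N}$, and the estimate $\norm{y^{(N)}}_{L_2} \lesssim \norm{x} + \norm{\A x}$. Since $\Psi$ is lower triangular and $(2k+1)/N - 2w_k^N = 1$, this gives \eqref{eq:trace} for subsystems. For controllers \eqref{eq:trace} holds by definition.
\end{proof}

\section{Examples and Previous Results}\label{sec:previous}

\begin{example}[Standard feedback]
In \cite{Aug}, boundary inputs $\mathfrak{B}x$ and outputs $\mathfrak{C}x$ are connected to a controller by $\dot z = A_c z + B_c\mathfrak{C}x$ and $\mathfrak{B}x = -C_cz - D_c\mathfrak{C}x$. These equations define a subspace of half the dimension of $V$. It is an interconnection in our sense whenever the closed loop is dissipative.
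\end{example}

\begin{example}[Beams of order $N$]\label{ex:beam}
Let $h_1,h_2$ be positive Lipschitz functions on $[0,1]$. The equation $\omega_{tt} = (-1)^{N+1} h_1 \partial_\zeta^N (h_2 \partial_\zeta^N \omega)$ is a subsystem with $x = (\omega_t/h_1, \partial_\zeta^N\omega)$,
\[
 \H = \diag(h_1,h_2), \qquad P_N = \begin{bmatrix} 0 & (-1)^{N+1} \\ 1 & 0 \end{bmatrix}, \qquad P_k = 0 \quad (k<N).
\]
We call it a \emph{beam of order $N$}. It is a string for $N=1$ and an Euler-Bernoulli beam for $N=2$. Here $\Psi = I$, and the port variables are, up to sign, the boundary values of the generalised velocities and forces
\[
 e_k = y_1^{(k)}, \qquad F_k = (-1)^{N-1-k} y_2^{(N-1-k)}, \qquad k=0,\dots,N-1.
\]
They have weights $w_k^N$ and $-w_k^N$, respectively, and $\Re\ip{\A x}{x} = \Re \sum_k \big[ e_k \overline{F_k} \big]_0^1$. We say that the pair $k$ is \emph{closed} at an end if one of the conditions $e_k = 0$, $F_k=0$ is imposed there.
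\end{example}

The closest earlier results concern uniform strings and Euler-Bernoulli beams with fixed transmission conditions. Polynomial decay under damping at the joints was proved for one string and one beam in \cite{AJM}, and for alternating chains in \cite{AMRV}. The transfer matrices of \cite{AMRV} already contain the mismatch between the orders $1$ and $2$. Ammari and Shel \cite{AS} consider trees damped at all leaves except the root. They prove exponential stability if no beam lies between a string and a damped leaf, and polynomial stability otherwise, and they give an example of the second kind which is not exponentially stable. Chains of inhomogeneous beams are treated in \cite{Aug2}. Nicaise, Paunonen and Seifert \cite{NPS} give upper resolvent bounds for abstract couplings of passive systems. Operators with different orders on different edges also occur in inverse spectral theory, see e.g.\ \cite{Bon}. We are not aware of earlier work that optimises the decay rate over all couplings of mixed order, or in which \eqref{eq:delta} appears.

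Several of our tools are classical. Sorting boundary conditions by order and keeping their leading terms is Birkhoff's normalisation \cite{Nai}. For quantum graphs it leads to the scale-invariant limit of a vertex coupling, see e.g.\ \cite{ET}. Lemma \ref{lem:wegner} is a spectral averaging argument in the manner of Wegner \cite{Weg}. Step 3 of the proof of Theorem \ref{thm:lower} uses a standard passivity estimate, cf.\ \cite[Proposition 2.6]{NPS}. The sign count in Lemma \ref{lem:unique} is the Budan-Fourier argument of oscillation theory \cite{Eli}.

\section{Port-Hamiltonian Networks at High Frequencies}\label{sec:networks}

For a layout and an edge $j$, define
\[
 \ell_j = \min \Big( \delta(1,N_{j_1}) + \sum_{i=2}^n \delta(N_{j_{i-1}},N_{j_i}) \Big).
\]
The minimum runs over all sequences of edges $j_1,\dots,j_n=j$ such that $j_1$ meets a damped vertex and consecutive edges share a vertex. Let $\alpha$ be given by \eqref{eq:alpha}, and put $\alpha_+ = \max\{\alpha,0\}$.

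\begin{theorem}[Optimal generic rate]\label{thm:main}
Fix a layout, and let $j$ be an edge at which the maximum in \eqref{eq:alpha} is attained.
\begin{enumerate}
\item Take any network with this layout, and let $\hat A(c)$ be its generator with $\H^j$ replaced by $c\H^j$. Then for almost every $c>0$,
\[
 \limsup_{\abs{\beta} \to \infty} \ \abs{\beta}^{-\alpha} \norm{(\ii\beta - \hat A(c))^{-1}} > 0 .
\]
\item There is a network with this layout, with real coefficients and without controllers, such that $\ii\R \subseteq \rho(\hat A)$ and $\norm{(\ii\beta - \hat A)^{-1}} = O(\abs{\beta}^{\alpha_+})$. Both properties persist when the densities are multiplied by arbitrary positive constants.
\item If the graph is a path whose only damped vertex is one of its ends, then the subsystems in (2) may be arbitrary beams of orders $N_1,\dots,N_m$, and the interconnection depends only on the orders.
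\end{enumerate}
\end{theorem}

By Theorem \ref{thm:BT}, the network in (2) is uniformly exponentially stable if $\alpha \le 0$. If $\alpha>0$, it satisfies $\norm{\hat T(t)(1-\hat A)^{-1}} = O(t^{-1/\alpha})$, whereas in (1) the bound $O(t^{-r})$ fails for every $r > 1/\alpha$.

The proof occupies this and the next two sections. We start with the origin of $\delta$.

\begin{lemma}\label{lem:arith}
For all $N,M \in \N$ we have $\min_{k,l} 2\abs{w_k^N - w_l^M} = \delta(N,M)$.
\end{lemma}

\begin{proof}
Write $N = gN'$ and $M = gM'$ with $g = \gcd(N,M)$. Then
\[
 2(w_k^N - w_l^M) = \frac{(2k+1)M' - (2l+1)N'}{\lcm(N,M)} .
\]
If $\nu(N)=\nu(M)$, both $N'$ and $M'$ are odd, and we take $2k+1 = N'$ and $2l+1=M'$. Otherwise we may assume that $N'$ is even and $M'$ is odd. The numerator is then odd, hence non-zero. As $M'$ is coprime to $2N'$, there is $a$ with $0<a<2N'$ and $aM' \equiv N'+1 \pmod{2N'}$. Then $a$ is odd, and $aM' - 1 = bN'$ with $b$ odd and $0<b<2M'$. The choice $2k+1=a$, $2l+1=b$ gives the numerator $1$.
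\end{proof}

Next, we turn the dampers into a subsystem of order one. Let subsystem $0$ be $\A^0 x^0 = -(x^0)'$ on $L_2(0,1;\C^{d_0})$, with $N_0=1$. Its port variables $a = x^0(1)$ and $b = x^0(0)$ have weight $0$ and contribute $\abs{b}^2 - \abs{a}^2$ to the form \eqref{eq:green}. A \emph{lossless extension} of a network is a lossless subspace $L_{\mathrm{e}} \subseteq V \oplus \C^{2d_0}$ with
\begin{equation}\label{eq:ext}
 L = \{ \xi : (\xi,a,b) \in L_{\mathrm{e}} \text{ for } a = 0 \text{ and some } b \}.
\end{equation}
By \eqref{eq:ext}, $L_{\mathrm{e}}$ is again an interconnection. It defines a skew-adjoint operator $A_{\mathrm{e}}$.

Every network has a lossless extension. At each damped vertex, introduce $a_v \in V_v^+$ and $b_v \in V_v^-$, and replace $\xi_v^+ = S_v\xi_v^-$ by Halmos' unitary dilation
\begin{equation}\label{eq:halmos}
 \begin{pmatrix} \xi_v^+ \\ b_v \end{pmatrix}
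 = \begin{bmatrix} S_v & (I - S_vS_v^*)^{1/2} \\ (I - S_v^*S_v)^{1/2} & -S_v^* \end{bmatrix}
 \begin{pmatrix} \xi_v^- \\ a_v \end{pmatrix}.
\end{equation}
We use orthonormal coordinates for each $a_v$ and $b_v$. The vectors $a = (a_v)$ and $b=(b_v)$ have the same dimension $d_0$, since $\dim V^+ = \dim V^-$, and $\dim V_v^+ = \dim V_v^-$ at undamped vertices.

Now fix any lossless extension. For the rest of this section, $\xi$ includes the coordinates of $a$ and $b$. List the coordinates by decreasing weight, and bring the equations of $L_{\mathrm{e}}$ into reduced row echelon form. With $\mathcal{Q}$ the set of pivots, they read
\begin{equation}\label{eq:echelon}
 \xi_q = \sum_{p \notin \mathcal{Q}} W_{qp}\, \xi_p \quad (q \in \mathcal{Q}), \qquad \text{where } W_{qp} = 0 \text{ if } w_p > w_q .
\end{equation}
If the original equations fall into groups with disjoint sets of variables, the elimination takes place within each group.

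Whenever $W_{qp} \ne 0$ and the coordinates $p,q$ belong to different components, we join these components by an undirected \emph{link} of length $2(w_q - w_p)$. Let $\ds$ be the resulting shortest-path distance, with values in $[0,\infty]$. It does not depend on the densities.

\begin{lemma}\label{lem:dist}
For the extension \eqref{eq:halmos} we have $\ds(0,j) \ge \ell_j$ for every edge $j$.
\end{lemma}

\begin{proof}
The equations are grouped by vertices. So linked components have coordinates at a common vertex, and two controllers are never linked. By Lemma \ref{lem:arith}, a link between subsystems $i$ and $i'$ has length at least $\delta(N_i,N_{i'})$. Suppose a path passes from $i$ through a controller to $i'$. Then $i$ and $i'$ meet at the vertex of that controller. Since $2\abs{w_k^N \pm \frac12} \ge 1/N$, the two links have total length at least $1/N_i + 1/N_{i'} \ge \delta(N_i,N_{i'})$. Finally, subsystem $0$ has order one and has coordinates only at damped vertices.
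\end{proof}

The classes of components at mutual distance zero are called \emph{clusters}. For a cluster $\K$ we write $V_\K$, $\mathcal{C}_\K(s)$ and $\eta_\K$ for the corresponding parts of the port space, of $\mathcal{C}(s)$ and of a vector $\eta$. At high frequencies the clusters decouple.

\begin{lemma}\label{lem:limit}
As $\lambda \to \infty$, the subspaces $R_\lambda L_{\mathrm{e}}$ converge to $\bigoplus_\K L_\K$, where each $L_\K \subseteq V_\K$ is lossless and invariant under all $R_\lambda$. There is $\varepsilon_0>0$ such that
\begin{equation}\label{eq:decouple}
 \dist(\eta_\K, L_\K) \lesssim \lambda^{-\varepsilon_0} \abs{\eta_\K} + \max_{\K' \neq \K} \lambda^{-\ds(\K,\K')/2} \abs{\eta_{\K'}}, \qquad \eta \in R_\lambda L_{\mathrm{e}} .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:echelon}, $R_\lambda L_{\mathrm{e}}$ is given by $\eta_q = \sum_p W_{qp} \lambda^{w_p - w_q} \eta_p$. In the limit only the terms with $w_p = w_q$ remain. Each limit equation involves a single weight and a single cluster, which gives the invariance and the splitting. The limit of lossless subspaces is lossless. Hence the form vanishes on each $L_\K$, so $\dim L_\K \le \frac12\dim V_\K$, and equality holds because it holds for the sum. Changing only the pivot coordinates of $\eta_\K$ shows that $\dist(\eta_\K,L_\K)$ is bounded by the omitted terms. This is \eqref{eq:decouple}.
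\end{proof}

\section{Obstructions to Stability}\label{sec:lower}

We look for eigenvectors of $A_{\mathrm{e}}$ which have substantial energy in subsystem $j$, at frequencies where no other cluster is resonant. Three lemmas are needed. For $\Lambda>1$ put
\[
 I_\lambda = \{ \beta \in \R : \lambda < \abs{\beta} \le \Lambda\lambda \}.
\]

\begin{lemma}[Counting]\label{lem:count}
Consider a lossless interconnection containing subsystem $j$. Let $(\phi_n)$ be an orthonormal basis of eigenvectors, with eigenvalues $\ii\beta_n$ and port vectors $\xi_n$. There is $\Lambda>1$ such that for all large $\lambda$
\[
 \sum_{\beta_n \in I_\lambda} \norm{\phi_n^j}^2 \ge \lambda^{1/N_j}, \qquad \sum_{\beta_n \in I_\lambda} \abs{R_\lambda \xi_n}^2 \lesssim \lambda .
\]
All constants are uniform when $\H^j$ is replaced by $c\H^j$ with $c \in [1,2]$.
\end{lemma}

\begin{proof}
On the span of the $\phi_n$ with $\abs{\beta_n} \le \lambda$ the generator has norm at most $\lambda$. A linear functional $\varphi$ on this span satisfies $\sum_n \abs{\varphi(\phi_n)}^2 = \norm{\varphi}^2$. Apply this to the coordinates of $R_\lambda\xi$ and of $y^j(\zeta)$, use \eqref{eq:trace} and \eqref{eq:point}, and integrate over $\zeta$. This gives
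\begin{equation}\label{eq:bessel}
 \sum_{\abs{\beta_n} \le \lambda} \abs{R_\lambda\xi_n}^2 \lesssim \lambda, \qquad
 \mathcal{E}(\lambda) := \sum_{\abs{\beta_n} \le \lambda} \norm{\phi_n^j}^2 \lesssim \lambda^{1/N_j}.
\end{equation}
For a lower bound, fix $0 \ne \chi \in C_c^\infty(0,1;\C^{d_j})$ and put $r = \lfloor \varepsilon\lambda^{1/N_j} \rfloor$. The functions $u_i(\zeta) = \H^j(\zeta)^{-1}\chi(r\zeta - i)$, $0 \le i<r$, have disjoint supports and zero port vector. For a small fixed $\varepsilon>0$ they satisfy $\norm{\A^j u_i} \le \frac{\lambda}{2}\norm{u_i}$. Therefore $\sum_{\abs{\beta_n} \le \lambda} \abs{\ip{\phi_n^j}{u_i}}^2 \ge \frac34\norm{u_i}^2$, and Bessel's inequality yields $\mathcal{E}(\lambda) \ge \frac34 r$. Now choose $\Lambda$ so large that $\mathcal{E}(\Lambda\lambda) - \mathcal{E}(\lambda) \ge \lambda^{1/N_j}$ for large $\lambda$, and use $R_{\Lambda\lambda} = R_\Lambda R_\lambda$.
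\end{proof}

\begin{lemma}[Resonances are rare]\label{lem:nonres}
Fix a family of components, $\Lambda>1$ and $\varepsilon>0$. There is $C_\varepsilon$ with the following property. For all $\lambda \ge 1$, $\theta \in [0,1]$ and every passive subspace $M \subseteq V$ there is a Borel set $B \subseteq I_\lambda$ with $\abs{B} \le \varepsilon\lambda$ such that
\[
 \abs{\eta} \le C_\varepsilon \dist(\eta,M) \qquad \text{for all } \beta \in I_\lambda \setminus B, \ \eta \in R_\lambda \mathcal{C}(\theta + \ii\beta).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:cauchy}, for $\Re s \ge 0$ we have $R_\lambda\mathcal{C}(s) = \{\eta : \eta^- = U(s)\eta^+\}$ with a contraction $U(s)$. It is holomorphic near the closed half-plane, because $\mathcal{C}(s)$ has a basis which is entire in $s$. At $s_0 = \theta + \lambda$, \eqref{eq:cauchy} and \eqref{eq:trace} give $\abs{\eta}^2 \lesssim \abs{\eta^+}^2 - \abs{\eta^-}^2$. Thus $\norm{U(s_0)} \le \varrho < 1$, with $\varrho$ independent of $\lambda$ and $\theta$.

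Let $S$ be the contraction defining $M$, let $n = \dim V^+$, and put $\Delta(s) = \det(I - SU(s))$. Then $\abs{\Delta} \le 2^n$ and $\abs{\Delta(s_0)} \ge (1-\varrho)^n$. The Poisson-Jensen inequality on $\Re s>\theta$ gives
\[
 \int_\R \log \frac{2^n}{\abs{\Delta(\theta+\ii\beta)}} \, \frac{\lambda \dd\beta}{\pi(\lambda^2+\beta^2)} \le n \log\frac{2}{1-\varrho}.
\]
The integrand is non-negative, and the Poisson kernel is at least $1/(\pi(1+\Lambda^2)\lambda)$ on $I_\lambda$. By Chebyshev's inequality, $\abs{\Delta(\theta+\ii\beta)} \ge c_\varepsilon>0$ on $I_\lambda$ outside a set of measure at most $\varepsilon\lambda$. There $\norm{(I-SU)^{-1}} \le 2^{n-1}/c_\varepsilon$. It remains to note that $\abs{\eta} \le \sqrt2\abs{\eta^+}$ and
\[
 \abs{(I-SU)\eta^+} = \abs{\eta^+ - S\eta^-} \le \sqrt2\dist(\eta,M). \qedhere
\]
\end{proof}

Let $A_{\mathrm{e}}(c)$ be the operator of a lossless extension with $\H^j$ replaced by $c\H^j$. In terms of its normalised eigenvectors, define
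\[
 \mu_c(B) = \sum_{\beta_n(c) \in B} \norm{\phi_n^j(c)}^2 .
\]

\begin{lemma}[Spectral averaging]\label{lem:wegner}
For $\lambda \ge 1$ and Borel sets $B \subseteq I_\lambda$ we have
\[
 \int_1^2 \mu_c(B) \dd c \lesssim \lambda^{1/N_j - 1}\abs{B}.
\]
\end{lemma}

\begin{proof}
Let $\H_c$ be the total density, taken to be the identity on the controllers. Then $A_{\mathrm{e}}(c) = G\H_c$, where $G$ does not depend on $c$ and is skew-adjoint for the unweighted inner product $\langle\cdot,\cdot\rangle$. So $A_{\mathrm{e}}(c)$ is unitarily equivalent to $\H_c^{1/2}G\H_c^{1/2}$, whose resolvent at $1$ is $\H_c^{-1/2}(\H_c^{-1} - G)^{-1}\H_c^{-1/2}$. This is compact and analytic in $c$. By analytic perturbation theory \cite[VII.1.3, VII.3.1]{Kato}, $[1,2]$ splits into finitely many intervals, on each of which the eigenvalues in $\ii I_\lambda$ and their orthonormal eigenvectors lie on finitely many analytic branches.

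With $y = \H_c\phi$ the eigenvalue equation reads $Gy = \ii\beta\H_c^{-1}y$. For two solutions $(c,\beta,y)$ and $(\tilde c,\tilde\beta,\tilde y)$, skew-symmetry of $G$ gives
\begin{equation}\label{eq:two}
 (\beta - \tilde\beta) \langle \H_c^{-1}y,\tilde y \rangle = \tilde\beta \, (\tilde c^{-1} - c^{-1}) \langle (\H^j)^{-1} y^j, \tilde y^j \rangle .
\end{equation}
Dividing by $c - \tilde c$ and letting $\tilde c \to c$ along a branch, we obtain $\beta_n'(c) = c^{-1}\beta_n(c)\norm{\phi_n^j(c)}^2$. The change of variables formula now yields
\[
 \int_1^2 \mu_c(B) \dd c \le \frac{2}{\lambda} \int_B \#\{ (n,c) : \beta_n(c) = \beta, \ \phi_n^j(c) \neq 0 \} \dd\beta .
\]
Fix $\beta \in B$, and choose one such eigenvector for each value of $c$ that occurs. By \eqref{eq:two}, the non-zero functions $u_c = (\H^j)^{-1}y^j$ are orthogonal in the energy space of the unscaled subsystem $j$. They satisfy $\A^j u_c = \ii(\beta/c)u_c$, so $\norm{\A^j u} \le \Lambda\lambda\norm{u}$ on their span. The argument for \eqref{eq:bessel} shows that their number is $O(\lambda^{1/N_j})$. Since every eigenvalue has multiplicity at most the dimension of the port space, the claim follows.
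\end{proof}

Together with Lemma \ref{lem:dist}, the next theorem proves Theorem \ref{thm:main}(1).

\begin{theorem}[Lower resolvent bound]\label{thm:lower}
Consider a network, a lossless extension of it, an edge $j$ and a real number $\ell \le \ds(0,j)$. Let $\hat A(c)$ be the generator with $\H^j$ replaced by $c\H^j$. Then for almost every $c>0$,
\[
 \limsup_{\abs{\beta} \to \infty} \ \abs{\beta}^{1 - \ell - 1/N_j} \norm{(\ii\beta - \hat A(c))^{-1}} > 0 .
\]
\end{theorem}

\begin{proof}
After rescaling $\H^j$ by powers of $2$, it suffices to treat $c \in [1,2]$. Put $N=N_j$, let $\K_*$ be the cluster of $j$, and take $\Lambda$ from Lemma \ref{lem:count} for $A_{\mathrm{e}}(c)$. Fix $\varepsilon>0$ and let $\lambda$ be large.

\emph{Step 1: a non-resonant eigenvector.} Apply Lemma \ref{lem:nonres} to each cluster $\K \ne \K_*$, with $\theta=0$ and $M = L_\K$. Let $B$ be the union of the exceptional sets. Then $\abs{B} \lesssim \varepsilon\lambda$, and $B$ does not depend on $c$. By Lemma \ref{lem:wegner}, the set
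\[
 \Omega_\lambda = \{ c \in [1,2] : \mu_c(B) > \tfrac12\lambda^{1/N} \}
\]
has measure at most $C\varepsilon$, with $C$ independent of $\varepsilon$ and $\lambda$. Let $c \notin \Omega_\lambda$. By Lemma \ref{lem:count}, $\mu_c(I_\lambda \setminus B) \ge \frac12\lambda^{1/N}$. Comparing this with the second sum in that lemma, we find an eigenvector $\phi$ of $A_{\mathrm{e}}(c)$, with eigenvalue $\ii\beta$ and rescaled port vector $\eta \in R_\lambda L_{\mathrm{e}}$, such that
\begin{equation}\label{eq:good}
 \beta \in I_\lambda \setminus B, \qquad \phi^j \neq 0, \qquad \abs{\eta}^2 \lesssim \lambda^{1-1/N}\norm{\phi^j}^2 .
\end{equation}

\emph{Step 2: decay towards the dampers.} From now on constants may depend on $\varepsilon$. For $\K \ne \K_*$ we have $\eta_\K \in R_\lambda\mathcal{C}_\K(\ii\beta)$. Combine Lemma \ref{lem:nonres} with \eqref{eq:decouple} and absorb the term $\lambda^{-\varepsilon_0}\abs{\eta_\K}$. This gives
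\[
 \abs{\eta_\K} \le C' \max_{\K' \ne \K} \lambda^{-\ds(\K,\K')/2}\abs{\eta_{\K'}}, \qquad \K \neq \K_* .
\]
For large $\lambda$ all factors $C'\lambda^{-\ds(\K,\K')/2}$ are less than $1$. Start at a cluster with $\eta_\K \neq 0$ and pass repeatedly to a maximising $\K'$. The norms increase strictly, so no cluster is visited twice and we arrive at $\K_*$. By the triangle inequality, $\abs{\eta_\K} \lesssim \lambda^{-\ds(\K,\K_*)/2}\abs{\eta}$ for every cluster. Let $(\xi,a,b)$ be the port vector of $\phi$. Since $b$ belongs to subsystem $0$ and has weight $0$, \eqref{eq:good} implies
\begin{equation}\label{eq:b}
 \abs{b}^2 \lesssim \lambda^{1 - \ell - 1/N}\norm{\phi^j}^2 .
\end{equation}

\emph{Step 3: return to the damped network.} Let $\hat\phi$ be $\phi$ without its part in subsystem $0$. Suppose that $\ii\beta \in \rho(\hat A(c))$, and let $u = (\ii\beta - \hat A(c))^{-1}\hat\phi$ have port vector $\xi_u$. By \eqref{eq:ext}, $(\xi_u,0,b_u) \in L_{\mathrm{e}}$ for some $b_u$. The form vanishes on $L_{\mathrm{e}}$, so \eqref{eq:green} gives
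\[
 \abs{b_u}^2 = -[\xi_u,\xi_u] = 2\Re (\hat\phi \mid u), \qquad \ip{b_u}{b} = -[\xi_u,\xi] = \norm{\hat\phi}^2 .
\]
Hence $\norm{\hat\phi}^4 \le 2\abs{b}^2\norm{\hat\phi}\norm{u}$. Since $\norm{\hat\phi} \ge \norm{\phi^j} > 0$, \eqref{eq:b} yields
\[
 \norm{(\ii\beta - \hat A(c))^{-1}} \gtrsim \lambda^{\ell + 1/N - 1}.
\]
This is also true if $\ii\beta \in \sigma(\hat A(c))$.

Consequently the assertion can fail only for those $c$ which lie in $\Omega_\lambda$ for all large $\lambda \in \N$. By Fatou's lemma they form a set of measure at most $C\varepsilon$. As $\varepsilon$ was arbitrary, the proof is complete.
\end{proof}

For subsystems of order one there is an obstruction with no exceptional parameters.

\begin{theorem}[First order subsystems]\label{thm:first}
Suppose that $N_j = 1$ and that $\ds(0,j)>0$ for some lossless extension. Then the network is not uniformly exponentially stable. In particular, this holds if $N_j=1$ and every path from a damped vertex to the edge $j$ contains an edge of even order.
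\end{theorem}

\begin{proof}
The second statement follows from the first and Lemma \ref{lem:dist}. The cluster $\K$ of $j$ does not contain subsystem $0$. It contains no controller either, since no subsystem has the weights $\pm\frac12$, unless controllers are linked to each other at length zero, which does not connect them to $j$. Apply Lemma \ref{lem:count} to $\K$ with the lossless interconnection $L_\K$. For large $\lambda$ there are at least $\lambda$ indices with $\beta_n \in I_\lambda$. At least $\lambda/2$ of them satisfy $\abs{R_\lambda\xi_n} \le C_0$, for a fixed $C_0$. Call these indices good. We extend states and port vectors of $\K$ by zero.

Fix $\theta \in (0,1)$. By Theorem \ref{thm:BT} it suffices to find $\beta \in \R$ and $0 \ne u \in D(\hat A)$ with $\norm{(\hat A - \ii\beta)u} \le \theta\norm{u}$. Divide $I_\lambda$ into intervals with lengths between $\theta/2$ and $\theta$. If one of them contains more than $\dim V_\K$ of the $\beta_n$, then a non-trivial combination of the corresponding $\phi_n$ has zero port vector, and it serves as $u$.

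So assume that this happens for no large $\lambda$. Then the intervals containing a good $\beta_n$ have total length at least $\theta\lambda/(4\dim V_\K)$. Apply Lemma \ref{lem:nonres} to the original network, with $M = R_\lambda L$ and $\varepsilon < \theta/(4\dim V_\K)$. We obtain a good $n$ and a point $s = \theta + \ii\beta$ with $\abs{\beta - \beta_n} \le \theta$ at which the estimate of that lemma holds.

Put $\eta = R_\lambda\xi_n \in L_\K$. By Lemma \ref{lem:limit}, some $(\tilde\eta,a,b) \in R_\lambda L_{\mathrm{e}}$ has distance $o(1)$ from $(\eta,0,0)$ as $\lambda \to \infty$. The lossless space $R_\lambda L_{\mathrm{e}}$ contains a vector with negative part $(0,a,0)$, and its norm is $\sqrt2\abs{a}$. Subtracting this vector and using \eqref{eq:ext}, we see that $\dist(\eta,R_\lambda L) \to 0$.

By Lemma \ref{lem:gen}, $\eta = \eta' + \eta''$ with $\eta' \in R_\lambda\mathcal{C}(s)$ and $\eta'' \in R_\lambda L$. Then $\abs{\eta'} \le C_\varepsilon\dist(\eta,R_\lambda L) \to 0$. The state $\hat x$ belonging to $\eta'$ satisfies $2\theta\norm{\hat x}^2 \le \abs{\eta'}^2$ by \eqref{eq:cauchy}. Therefore $u = \phi_n - \hat x$ lies in $D(\hat A)$, with $\norm{u} \to 1$ and $(\hat A - \ii\beta_n)u = (\ii\beta_n - s)\hat x \to 0$.
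\end{proof}

\section{Serial Interconnections Attaining the Bound}\label{sec:serial}

Take beams of orders $N_1,\dots,N_m$ as in Example \ref{ex:beam}. For each beam choose an entry index $k_j$ and, if $j<m$, an exit index $l_j$, both in $\{0,\dots,N_j-1\}$. With $\kappa>0$, impose
\begin{equation}\label{eq:chain}
 F^1_{k_1}(0) = \kappa\, e^1_{k_1}(0), \qquad
 e^j_{l_j}(1) = e^{j+1}_{k_{j+1}}(0), \quad F^j_{l_j}(1) = F^{j+1}_{k_{j+1}}(0) \quad (j<m),
\end{equation}
and close all remaining pairs in any way. We call such a network a \emph{chain}. The \emph{standard closure} uses $e_k=0$ at left ends and $F_k=0$ at right ends. Every chain satisfies
\begin{equation}\label{eq:diss}
 \Re (\hat Ax \mid x) = -\kappa\abs{e^1_{k_1}(0)}^2 .
\end{equation}
Define
\[
 \sigma_1 = 2\abs{w^{N_1}_{k_1}}, \qquad \sigma_{j+1} = 2\abs{w^{N_j}_{l_j} - w^{N_{j+1}}_{k_{j+1}}}, \qquad
 \alpha_j = \sigma_1 + \dots + \sigma_j + \frac{1}{N_j} - 1 .
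\]

\begin{theorem}[Exact rate for chains]\label{thm:chain}
Consider a chain, and put $\alpha_* = \max\{0,\alpha_1,\dots,\alpha_m\}$.
\begin{enumerate}
\item We have $\ii\R \setminus \{0\} \subseteq \rho(\hat A)$ and $\norm{(\ii\beta - \hat A)^{-1}} = O(\abs{\beta}^{\alpha_*})$ as $\abs{\beta} \to \infty$. For the standard closure, also $0 \in \rho(\hat A)$.
\item For each $j$ and almost every $c>0$, the chain with $\H^j$ replaced by $c\H^j$ satisfies
\[
 \limsup_{\abs{\beta}\to\infty} \abs{\beta}^{-\alpha_j}\norm{(\ii\beta - \hat A(c))^{-1}} > 0.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Let $\hat Ax = \ii\beta x$. By \eqref{eq:diss} and \eqref{eq:chain}, both members of the entry pair of the first beam vanish. If $\beta \ne 0$, Lemma \ref{lem:unique} gives $x^1=0$, then $x^2=0$, and so on. If $\beta=0$, each $y^j$ is a polynomial of degree less than $N_j$. For the standard closure, we find $y_2^j=0$ successively for $j=m,\dots,1$, and $y_1^j=0$ successively for $j=1,\dots,m$. As the resolvent is compact, this proves the statements on $\rho(\hat A)$.

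Since the coefficients are real, it suffices to estimate the resolvent for large positive $\beta$. Let $(\ii\beta - \hat A)x = f$, and put
\[
 \Theta = \norm{f} + (\norm{f}\norm{x})^{1/2}, \qquad g_j = \beta^{(1-1/N_j)/2}, \qquad
 \pi^j_k = \big( \beta^{-w_k^{N_j}} e^j_k, \ \beta^{w_k^{N_j}} F^j_k \big).
\]
From \eqref{eq:diss} and \eqref{eq:chain} we get
\[
 \abs{\pi^1_{k_1}(0)} \lesssim \beta^{\sigma_1/2}\Theta, \qquad
 \abs{\pi^{j+1}_{k_{j+1}}(0)} \le \beta^{\sigma_{j+1}/2}\abs{\pi^j_{l_j}(1)} .
\]
Lemma \ref{lem:prop} gives $\max_k\abs{\pi^j_k(1)} + g_j\norm{x^j} \lesssim \abs{\pi^j_{k_j}(0)} + \norm{f}$. By induction, $g_j\norm{x^j} \lesssim \beta^{(\sigma_1+\dots+\sigma_j)/2}\Theta$, that is,
\begin{equation}\label{eq:xj}
 \norm{x^j} \lesssim \beta^{\alpha_j/2}\Theta, \qquad j = 1,\dots,m.
\end{equation}
Thus $\norm{x} \lesssim \beta^{\alpha_*/2}\Theta$, and Young's inequality yields $\norm{x} \lesssim \beta^{\alpha_*}\norm{f}$.

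(2) Write $(e,F)$ for the damped pair, and replace the equation $F = \kappa e$ by
\[
 \sqrt{2\kappa}\,a = F - \kappa e, \qquad \sqrt{2\kappa}\,b = F + \kappa e .
\]
Then $\abs{b}^2 - \abs{a}^2 = 2\Re (e\overline{F})$, so this is a lossless extension with $d_0=1$. These two equations form one group, and each of the other equations has variables of its own. Hence only consecutive subsystems are linked, and every link between $i-1$ and $i$ has length $\sigma_i$. Theorem \ref{thm:lower} applies with $\ell = \sigma_1+\dots+\sigma_j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, parts (2) and (3)]
For a path, use the standard closure and $\kappa=1$. By Lemma \ref{lem:arith} we can choose the indices so that $\sigma_j = \delta(N_{j-1},N_j)$ for all $j$, where $N_0=1$. Then $\alpha_* = \alpha_+$, and Theorem \ref{thm:chain}(1) gives (3).

Now take any layout. For each edge $i$, choose a sequence $j_1,\dots,j_n=i$ realising $\ell_i$. Its initial segments realise $\ell_{j_1},\dots,\ell_{j_n}$. Turn it into a walk which starts at a damped vertex: traverse each $j_r$ once, and traverse it back if the end reached does not meet $j_{r+1}$. Repetitions cost nothing, because $\delta(N,N)=0$. Lay a chain as in (3) along this walk, reflecting those beams which run against the orientation of their edge. The exponents of this chain are the numbers $\ell_{j_r} + 1/N_{j_r} - 1$, so they are at most $\alpha$.

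Form the direct sum of these $m$ chains. The beams lying on one edge constitute a subsystem of the prescribed order, and all dampers sit at damped vertices. So the sum is a network with the given layout. Theorem \ref{thm:chain}(1) applies to each summand, for all densities.
\end{proof}

\section{Applications}\label{sec:appl}

In this section all layouts are paths damped at the left end. We describe them by their orders $(N_1,\dots,N_m)$.

\begin{example}[Some optimal exponents]
Formula \eqref{eq:alpha} gives the following values, where $M$ is odd.
\[
\begin{array}{c|cccccccc}
 \text{orders} & (1,2) & (2,1) & (1,3,1) & (1,4,1) & (2,6,2) & (2,4,2) & (2,3,1) & (M,2,M,1) \\ \hline
 \alpha & 0 & 1 & 0 & 1/2 & 0 & 1/2 & 2/3 & 1/M
\end{array}
\]
Thus a string can be stabilised exponentially through a subsystem of order three. By Theorem \ref{thm:first}, this is impossible through an Euler-Bernoulli beam or a Schr\"odinger equation, for any lossless joint and any densities. The last two columns, compared with $(2,1)$, show that inserting undamped subsystems can improve the best rate.
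\end{example}

\begin{corollary}[Orders one and two]
If all $N_j \in \{1,2\}$, then $\alpha$ is the number of maximal runs of second order subsystems which are followed by a first order subsystem.
\end{corollary}

\begin{proof}
Each change of order costs $\frac12$. So $\ell_j + 1/N_j - 1$ equals $r-1$ within the $r$-th run, and it equals $r$ for a first order subsystem preceded by exactly $r$ runs.
\end{proof}

\begin{example}[Alternating strings and beams]
Take $n+1$ inhomogeneous strings alternating with $n \ge 1$ Euler-Bernoulli beams, and a single damper on the first string. Use the conservative joints of \cite{AMRV}: velocity and force are continuous, and the bending moments vanish. This is a chain with all $k_j=l_j=0$, and $\alpha_* = n$. The kernel of $\hat A$ splits off orthogonally. On its complement, Theorems \ref{thm:chain} and \ref{thm:BT} show that the energy of classical solutions is $O(t^{-2/n})$. For almost every rescaling of the last string this power is sharp. By the corollary, no other passive damper and lossless joints improve it generically.
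\end{example}

\begin{example}[The null set is needed]\label{ex:mirror}
Consider the chain of orders $(2,4,2)$ with all $k_j=l_j=0$, so that $(\alpha_1,\alpha_2,\alpha_3) = (0,0,\frac12)$. Use the standard closure on the middle beam, and
\[
 e^1_1(0) = F^1_1(1) = 0, \qquad F^3_1(0) = e^3_1(1) = F^3_0(1) = 0 .
\]
\emph{If $\H^3(\zeta) = \H^1(1-\zeta)$, this chain is uniformly exponentially stable.} Since $\alpha = \frac12$, almost every rescaling of $\H^3$ destroys this property.
\end{example}

\begin{proof}
Let $\hat Ax=0$. Then $F_0$ is constant along the chain, and $e_0=F_0=0$ at the damper. On each beam all $F_k$ therefore vanish at one end, so $y_2=0$. Going from left to right we also find $y_1=0$. Hence $\ii\R \subseteq \rho(\hat A)$.

We use the notation of the proof of Theorem \ref{thm:chain}. By \eqref{eq:xj} it remains to show $\norm{x^3} \lesssim \Theta$. By Lemma \ref{lem:unique} there is a unique solution $\psi$ of $\A^1\psi = \ii\beta\psi$ with $e_1(0)=F_1(1)=0$ and $\pi_0(0) = (1,0)$. Let $p$ be its value of $\pi_0(1)$. Lemma \ref{lem:prop}, applied to $\psi$ and to its reflection, gives $\norm{\psi} \lesssim \beta^{-1/4}$ and $\abs{p} \gtrsim 1$.

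Write $x^1 = a_1\psi + r_1$ and $x^3(1-\cdot) = a_3\psi + r_3$, where $e_0(0)=0$ for both $r_1$ and $r_3$. Then $\abs{a_1} \lesssim \beta^{1/4}\Theta$ by \eqref{eq:diss}. Both remainders have $\abs{\pi_0(0)} \lesssim \beta^{-1/4}\Theta$. By Lemma \ref{lem:prop} they satisfy
\[
 \abs{\pi_0(1)} + \beta^{1/4}\norm{r_i} \lesssim \beta^{-1/4}\Theta .
\]
At the joints, the scaled pair of the middle beam arises from that of an outer beam by multiplication with $D = \diag(\beta^{1/8},\beta^{-1/8})$. The reflection only changes the sign of $F_0$. So Lemma \ref{lem:prop} for the middle beam gives
\[
 \abs{a_3}\abs{Dp} \lesssim \abs{a_1}\abs{Dp} + \beta^{-1/8}\Theta .
\]
As $\abs{Dp} \gtrsim \beta^{-1/8}$, we obtain $\abs{a_3} \lesssim \beta^{1/4}\Theta$, and hence $\norm{x^3} \lesssim \Theta$.
\end{proof}

\section{Conclusion and Open Problems}\label{sec:concl}

The orders of the subsystems play no role in the well-posedness of a dissipative network. For stability they impose a limit which, for generic time scales, no passive finite-dimensional coupling can overcome. We have computed this limit for every layout and constructed networks which attain it.

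Two questions remain. On a branching graph our construction sends several independent channels through one edge. If the dimensions of the subsystems are prescribed, Theorem \ref{thm:main}(1) still holds, but we do not know the optimal exponent. Secondly, Example \ref{ex:mirror} shows that exact tuning can beat the generic rate, whereas Theorem \ref{thm:first} shows that it cannot always restore exponential stability. It would be interesting to characterise the layouts which admit at least one exponentially stable network.

\section{Appendix: Two Lemmas on Beams of Arbitrary Order}

Let $\A$ be a beam of order $N$, and write $w_k = w_k^N$. Put $u_k = y_1^{(k)}$ and $u_{N+k} = \ii y_2^{(k)}$ for $0 \le k<N$, and $u_{2N} = (-1)^Nu_0$. Up to order and unimodular factors, $u_0,\dots,u_{2N-1}$ are the functions $e_k$ and $F_k$. The equation $(\ii\beta - \A)x = f$ becomes
\begin{equation}\label{eq:cyclic}
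 u_{N-1}' = \frac{\beta}{h_2}u_N - f_2, \qquad u_{2N-1}' = \frac{\beta}{h_1}u_{2N} + (-1)^N\ii f_1, \qquad u_k' = u_{k+1} \text{ otherwise}.
\end{equation}

\begin{lemma}\label{lem:unique}
Let $\A x = \ii\beta x$ with $\beta \in \R \setminus \{0\}$. Suppose that at least $N+1$ of the functions $u_0,\dots,u_{2N-1}$ vanish at $0$, and at least $N-1$ of them vanish at $1$. Then $x=0$.
\end{lemma}

\begin{proof}
After complex conjugation of $x$ we may assume $\beta>0$. Then each $u_k'$ is a positive multiple of $u_{k+1}$. Passing to real or imaginary parts, suppose that $u$ is a real non-zero solution. The vector $u(\zeta)$ never vanishes.

Fix $\zeta_0 \in [0,1]$. Start from an entry which is non-zero at $\zeta_0$, and integrate backwards around the cycle. This shows that no entry vanishes in a punctured neighbourhood of $\zeta_0$, and that $u_ku_{k+1}$ has the sign of $\zeta - \zeta_0$ there whenever $u_k(\zeta_0)=0$.

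Outside the finite set of zeros, let $s(\zeta)$ be the number of $k \in \{0,\dots,2N-1\}$ with $u_ku_{k+1}<0$. Since $u_{2N} = (-1)^Nu_0$, we have $s \equiv N \pmod 2$. If $r$ entries vanish at an interior point, then $r$ of the products turn from negative to positive, and at most $r$ others change sign. Hence $s$ is non-increasing. The hypotheses give $s(0+) \le N-1 \le s(1-)$. So $s = N-1$, which has the wrong parity.
\end{proof}

\begin{lemma}\label{lem:prop}
Let $(\ii\beta - \A)x = f$. Suppose that all pairs except the pair $k_0$ are closed at $0$, and that at least $N-1$ pairs are closed at $1$. Put $g = \beta^{(1-1/N)/2}$ and $\pi_k = (\beta^{-w_k}e_k, \beta^{w_k}F_k)$. Then for large $\beta>0$,
\[
 \max_{k,\zeta}\abs{\pi_k(\zeta)} + g\norm{x} \lesssim \abs{\pi_{k_0}(0)} + g^{-1}\norm{f} .
\]
\end{lemma}

\begin{proof}
Let $\mu = \beta^{1/N}$ and $\vartheta = (h_1h_2)^{-1/2N}$. Put $m_{N-1} = 1/h_2$, $m_{2N-1} = 1/h_1$ and $m_k=1$ otherwise. Define positive Lipschitz functions by $t_0=1$ and $t_{k+1} = t_km_k/\vartheta$, so that $t_{2N}=1$. For $0 \le k<N$ set
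\[
 Y_k = t_k\beta^{-w_k}u_k, \qquad Y_{N+k} = t_{N+k}\beta^{-w_k}u_{N+k}.
\]
Since $\beta^{-w_0} = g$, the left-hand side of the assertion is bounded by a multiple of $M = \sup\abs{Y}$. Since $\beta^{-w_{N-1}} = g^{-1}$, \eqref{eq:cyclic} turns into
\[
 Y' = \mu\vartheta EY + r, \qquad \abs{r} \lesssim \abs{Y} + g^{-1}\abs{f},
\]
where $EY = (Y_1,\dots,Y_{2N-1},(-1)^NY_0)$.

The matrix $E$ is unitary. Its eigenvalues are $\omega_n = \ii\,\ee^{\ii\pi n/N}$ for $0 \le n<2N$, with eigenvectors $(\omega_n^k)_k$. Split $Y = Y^s + Y^u$, where $Y^s$ belongs to the $N+1$ eigenvalues $\omega_0,\dots,\omega_N$ with $\Re\omega_n \le 0$, and $Y^u$ belongs to the $N-1$ eigenvalues with positive real part. For $N=1$ we have $Y^u=0$.

A combination of $l$ consecutive eigenvectors, beginning with the $n$-th, has entries $\omega_n^k\,p(\ee^{\ii\pi k/N})$ for a polynomial $p$ of degree less than $l$. It is therefore determined by any $l$ of its entries. Now $N+1$ entries of $Y(0)$ are $O(\abs{\pi_{k_0}(0)})$, and $N-1$ entries of $Y(1)$ vanish. Thus
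\begin{equation}\label{eq:ends}
 \abs{Y^s(0)} \lesssim \abs{\pi_{k_0}(0)} + \abs{Y^u(0)}, \qquad \abs{Y^u(1)} \lesssim \abs{Y^s(1)} .
\end{equation}
Put $\Phi = M/\mu + g^{-1}\norm{f}$. Integrating $Y^u$ backwards from $1$, we find a constant $c_0>0$ with
\begin{equation}\label{eq:unstable}
 \abs{Y^u(\zeta)} \lesssim \ee^{-c_0\mu(1-\zeta)}\abs{Y^u(1)} + \Phi .
\end{equation}
In particular $\abs{Y^u(0)} + \int_0^1\abs{Y^u} \lesssim \Phi$. Integrating $Y^s$ forwards and using \eqref{eq:ends} gives
\[
 \abs{Y^s(\zeta)} \lesssim \abs{\pi_{k_0}(0)} + \Phi + \int_0^\zeta \abs{Y^s}.
\]
By Gronwall's lemma, $\sup\abs{Y^s} \lesssim \abs{\pi_{k_0}(0)} + \Phi$. By \eqref{eq:ends} and \eqref{eq:unstable}, the same bound holds for $Y^u$, and hence for $M$. For large $\mu$ the term $M/\mu$ can be absorbed.
\end{proof}

\end{document}
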